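# ON THE CONVEX CASE OF THE K-CUT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(k)$ be the minimum weight of a $k$-cut in a graph with $n$ nodes and nonnegative rational edge-weights. Barahona showed that a convex $f$ can be computed in polynomial time. We prove that it is NP-complete to decide whether $f$ is convex, and NP-hard to find an optimal $k$-cut even when $f$ is known to be linear. Both results hold for unions of two spanning trees. We solve both problems in time $2^{O(\sqrt{n\log n})}$, and the second one also in time $n^{O(\sqrt k)}$, up to polynomial factors. The exponent $1/2$ cannot be lowered in either bound, unless 3SAT with $L$ clauses can be solved in time $2^{O(L^{1-\epsilon})}$ for some $\epsilon>0$.

**Key words.** $k$-cut problem, convex envelope, submodular functions, subexponential algorithms

**AMS subject classifications.** 90C27, 05C85, 68Q17

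**1. Introduction.** Consider a graph $G=(V,E)$ with $n$ nodes and a nonnegative rational weight $w(e)$ on each edge. The weight of a set is the sum of the weights of its elements. For a partition $P$ of $V$ into $|P|$ nonempty parts, $\delta(P)$ denotes the set of edges between different parts. For $S\subseteq V$, $\gamma(S)$ denotes the set of edges inside $S$. The *$k$-cut problem* asks for a partition $P$ with $k$ parts that minimizes $w(\delta(P))$. We call this minimum $f(k)$, for $2\le k\le n$. The function $f$ is *convex* if the differences $f(k+1)-f(k)$ are nondecreasing. Its *convex envelope* $g$ is the largest convex function below it.

Goldschmidt and Hochbaum [9] proved that the problem is NP-hard, and polynomial for fixed $k$. Gupta, Harris, Lee and Li [11] obtained a randomized running time of about $n^k$. See [24] for recent improvements.

Barahona [2] showed that $g$ can be computed in polynomial time, and hence so can $f$ whenever it is convex. His algorithm also gives an optimal $k$-cut if $k$ is a breakpoint of $g$. Closely related bounds are studied in [21] and [4]. He noted that $f$ is convex for trees, and asked for other classes of graphs with this property.

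This result does not tell us whether a given $f$ is convex. Also, between breakpoints it gives the value of an optimal $k$-cut but not the cut. We show that neither limitation can be removed unless P = NP, already for unions of two spanning trees. In particular, the weighted graphs with a convex $f$ have no good characterization unless NP = coNP.

We also determine how much convexity does help. If $f(k)=g(k)$, we find an optimal $k$-cut in time $n^{O(\sqrt k)}$, and also in time $2^{O(\sqrt{n\log n})}$. Convexity can be decided within the second bound. Factors polynomial in the input length are omitted throughout. Our main result is that the exponent $1/2$ is best possible in both bounds, under the following hypothesis.

> (1.1) There is no $\epsilon>0$ for which 3SAT with $L$ clauses can be solved in time $2^{O(L^{1-\epsilon})}$.

An assumption of this kind is proposed in [16] as a replacement for the Exponential Time Hypothesis, which we do not use. Under (1.1) the corresponding exponent for the general $k$-cut problem is at least 1, see Section 5.

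The closest earlier results concern minimizers of a given size. Bonsma [3] proved that it is NP-hard to find a most balanced minimum $st$-cut. His proof goes through the partially ordered knapsack problem, cf. [13]. Our Section 3 uses the same encoding of a graph, with heavy elements for nodes and light elements for edges. Nagano, Kawahara and Aihara [17] minimize a submodular function for the sizes that correspond to breakpoints. Nägele, Sudakov and Zenklusen [18] treat sizes prescribed modulo a fixed prime power, by guessing a few elements inside and outside the solution. Section 4 makes a similar guess. We are not aware of an earlier subexponential algorithm for exact sizes, or of earlier results on recognizing a convex $f$.

Section 2 gives a reduction of nearly linear size from 3SAT to a dense subgraph problem. Section 3 derives the lower bound from it. Section 4 contains the matching algorithm, and Section 5 some remarks.

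**2. The dense subgraph problem.** Let $H$ be a multigraph, with loops allowed, whose nodes $v\in U$ have positive integer sizes $s(v)$. Let $e(X)$ be the number of edges inside $X\subseteq U$. Given integers $u$ and $q$, the *dense subgraph problem* asks whether there is a set $X$ with
$$s(X)\le u,\qquad e(X)\ge q.$$
We require that $q\ge2$, that $H$ has an edge, and that $s(v)\le u$ for all $v$. The *volume* of the instance is $s(U)+e(U)+u+q$.

The usual reduction through cliques has volume quadratic in $L$. In Section 3 this would only give the exponent $1/3$. We obtain a nearly linear volume from the function $\lfloor Y^2/4\rfloor$. It is convex on the integers, so it can be expressed by counting edges, and yet it detects the parity of $Y$. We design parity tests for which the sum of the squares $Y^2$ hardly depends on the solution.

The tests decode a polynomial along curves of degree two, as in Gemmell and Sudan [8]. Parity tests with well mixed queries were used for balanced problems by Holmerin and Khot [12], by Khot [15], and recently in [19]. Those reductions aim at constant approximation gaps and are much larger.

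The starting point is the short PCP of Dinur, combined with the standard linear-size reduction to bounded occurrences.

LEMMA 2.1. (*Dinur* [6], *Papadimitriou and Yannakakis* [20]). *There are constants $\alpha_0>0$ and $D$, and a polynomial algorithm that maps a 3SAT formula $\varphi$ with $L$ clauses to a formula $\varphi'$ with $N\le L(\log L)^{O(1)}$ clauses, such that the following holds. Each clause has at most three literals, on distinct variables, and each variable is in at most $D$ clauses. If $\varphi$ is satisfiable, so is $\varphi'$. Otherwise every assignment violates at least $\alpha_0N$ clauses of $\varphi'$.*

Fix a positive integer $m$. In this section, constant factors may depend on $m$. Let $h$ be the least power of two with $h^m\ge 3N$. Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge 2mh$, and let $Z$ be an additive subgroup of $\mathbb F$ with $h$ elements. Define
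$$\Omega=\mathbb F^{m+1},\qquad \Lambda=Z^m\times\{0\},\qquad r=|\mathbb F|-1,\qquad \kappa=|\Omega|/|\Lambda|.$$
Then $|\Lambda|=O(N)$, $3\le r=O(N^{1/m})$ and $\kappa=O(r)$. We identify the variables of $\varphi'$ with distinct points of $\Lambda$, and regard the other points of $\Lambda$ as unused variables. An assignment is then a map $\pi:\Lambda\to\mathbb F_2$.

First we replace the clauses by equations over $\mathbb F_2$. For each clause and each nonempty subset of its literals, take two copies of the equation saying that these literals add up to 1. Every variable now has an even number of occurrences, at most $8D$. Add *padding* equations $\pi(\omega)+\pi(\omega)=0$ until every $\omega\in\Lambda$ has exactly $8D$ occurrences. Let $M=\Theta(N)$ be the number of equations.

A true clause with $j$ literals has $2^j-2$ violated equations, and a false one has $2^j$ more. Let $c$ be the sum of the numbers $2^j-2$ over all clauses. An assignment satisfying $\varphi'$ violates exactly $c$ equations. If $\varphi$ is unsatisfiable, every assignment violates at least $c+\alpha M$ equations, for a rational constant $0<\alpha\le1$.

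Now we define the tests. Let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be the trace. The characters of $\Omega$ are $\chi_v(z)=(-1)^{\operatorname{Tr}(v\cdot z)}$, for $v\in\Omega$. Put $\psi=\alpha/32$ and $\nu=\psi/(\kappa r^2)$. Alon, Goldreich, Håstad and Peralta [1] construct, in time polynomial in $\nu^{-1}\log|\Omega|$, a multiset $R$ of $O((\nu^{-1}\log|\Omega|)^2)$ elements of $\Omega\times\Omega$ such that
$$\big|\mathbf E_{(a,b)\in R}\ \chi_v(a)\chi_{v'}(b)\big|\le\nu\quad\text{for all }(v,v')\ne(0,0).\tag{2.2}$$
Here $\mathbf E$ denotes the uniform average. We call the elements of $R$ *seeds*. Note that $|R|=O(r^7)$.

Given $x:\Omega\to\{0,1\}$, a point $\omega$ and a seed $\zeta=(a,b)$, define the integer
$$\ell(\omega,\zeta)=\sum_{t\in\mathbb F\setminus\{0\}}x(\omega+ta+t^2b).$$
A *test* $\tau$ consists of one of the equations $\pi(\omega_1)+\dots+\pi(\omega_j)=\beta$, where $j\le3$ and $\beta\in\{0,1\}$, together with three seeds $\zeta_1,\zeta_2,\zeta_3$. Its value is the integer
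$$Y_\tau(x)=\beta+\sum_{i=1}^j\ell(\omega_i,\zeta_i).\tag{2.3}$$
So a test reads at most $3r$ points, counted with multiplicity. It *fails* if its value is odd. There are $T=M|R|^3=O(Nr^{21})$ tests. We say that $x$ is *balanced* if it takes the value 1 on exactly half of $\Omega$.

LEMMA 2.4. *If $\varphi$ is satisfiable, some balanced $x$ fails exactly a fraction $c/M$ of the tests. Otherwise every $x$ fails at least a fraction $c/M+\alpha$.*

*Proof.* Let $\pi$ satisfy $\varphi'$. By interpolation there is a polynomial $Q_0(z_1,\dots,z_m)$, of degree less than $h$ in each variable, whose trace agrees with $\pi$ on $\Lambda$. Let $Q=Q_0+z_{m+1}$ and $x=\operatorname{Tr}Q$. The last variable makes $x$ balanced.

The polynomial $Q(\omega+ta+t^2b)$ has degree at most $2m(h-1)<|\mathbb F|-1$ in $t$. Therefore its sum over all $t\in\mathbb F$ is zero. Taking traces, we get $\ell(\omega,\zeta)\equiv\pi(\omega)\pmod 2$ for all $\omega\in\Lambda$ and all seeds $\zeta$. So a test fails exactly when $\pi$ violates its equation.

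Now let $\varphi$ be unsatisfiable and let $x$ be arbitrary. Choose an independent random seed $\zeta_\omega$ for each $\omega\in\Lambda$, and set $\pi(\omega)=\ell(\omega,\zeta_\omega)\bmod 2$. A padding equation is never violated. Any other equation has distinct variables, so the probability that it is violated equals the fraction of its tests that fail. The expected number of violated equations is at least $c+\alpha M$, and the claim follows. □

Let $C$ be the average of $(\beta+jr/2)^2+jr/4$ over all equations. This number does not depend on $x$.

LEMMA 2.5. *If $x$ is balanced, then $|\mathbf E_\tau Y_\tau(x)^2-C|\le\alpha/4$.*

*Proof.* Write $y=x-\frac12=\sum_v\hat y(v)\chi_v$. Then $\hat y(0)=0$ and $\sum_v\hat y(v)^2=\frac14$. Let
$$\xi(\omega,\zeta)=\ell(\omega,\zeta)-\frac r2=\sum_{t\ne0}y(\omega+ta+t^2b),\qquad \eta(\omega)=\mathbf E_\zeta\,\xi(\omega,\zeta).$$
By (2.2), the coefficient of $\chi_v$ in $\eta$ has absolute value at most $r\nu|\hat y(v)|$. So the average of $\eta^2$ over $\Omega$ is at most $r^2\nu^2/4$, and
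$$\mathbf E_{\omega\in\Lambda}\,\eta(\omega)^2\le\kappa r^2\nu^2/4\le\Big(\frac{\psi}{2r}\Big)^2.\tag{2.6}$$

Next let $t,t'$ be distinct and nonzero. Let $\Lambda^\perp$ be the set of the $\kappa$ vectors $v$ with $\chi_v=1$ on $\Lambda$. The average of $y(\omega+ta+t^2b)\,y(\omega+t'a+t'^2b)$ over $\omega\in\Lambda$ and $(a,b)\in R$ is
$$\sum_{v+v'\in\Lambda^\perp}\hat y(v)\hat y(v')\ \mathbf E_{(a,b)}\,\chi_{tv+t'v'}(a)\,\chi_{t^2v+t'^2v'}(b).$$
Only terms with $v\ne0$ contribute. Since $tt'(t'-t)\ne0$, the two subscripts in such a term are not both zero, so (2.2) applies. For each fixed value of $v+v'$, the sum of $|\hat y(v)\hat y(v')|$ is at most $\frac14$, by the Cauchy–Schwarz inequality. Thus the average has absolute value at most $\kappa\nu/4$. As $y^2=\frac14$, we obtain
$$\big|\mathbf E_{\omega\in\Lambda}\mathbf E_\zeta\,\xi(\omega,\zeta)^2-r/4\big|\le r^2\kappa\nu/4=\psi/4.\tag{2.7}$$

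Fix an equation, and let $\beta'=\beta+jr/2\le2r$. The seeds of a test are independent, so the average of $Y_\tau^2$ over the tests of this equation is
$$\beta'^2+2\beta'\sum_i\eta(\omega_i)+\sum_{i\ne i'}\eta(\omega_i)\eta(\omega_{i'})+\sum_i\mathbf E_\zeta\,\xi(\omega_i,\zeta)^2 .$$
Now average over the equations. All points of $\Lambda$ occur equally often, and $j\le3$. By (2.6), the second term contributes at most $4r\cdot3\cdot\psi/(2r)=6\psi$ in absolute value. The third term is bounded in absolute value by $2\sum_i\eta(\omega_i)^2$, so it contributes at most $\psi$. By (2.7), the average of the last term is within $3\psi/4$ of the average of $jr/4$. The total error is at most $8\psi=\alpha/4$. □

For an integer $0\le Y\le3r+1$, we have $\lfloor Y^2/4\rfloor=\sum_\theta\max(0,Y-\theta)$, where $\theta$ runs over the odd integers in $[1,3r]$. Define
$$\Phi(x)=\sum_\tau\lfloor Y_\tau(x)^2/4\rfloor=\sum_{\tau,\theta}\max\big(0,Y_\tau(x)-\theta\big).\tag{2.8}$$
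Then $4\Phi(x)$ equals $\sum_\tau Y_\tau(x)^2$ minus the number of failed tests. Let
$$\Phi_0=\frac T4\Big(C-\frac cM-\frac\alpha4\Big).$$
This is positive because $C\ge3$. By the last two lemmas, if $\varphi$ is satisfiable then $\Phi(x)\ge\Phi_0$ for some balanced $x$. Otherwise $\Phi(x)\le\Phi_0-\alpha T/8$ for all balanced $x$.

We can now build $H$. Let $A\le2rT$ be the number of pairs $(\tau,\theta)$. Let $B$ be the least positive integer with
$$\frac{6rA^2}{B|\Omega|}<\frac{\alpha T}8.\tag{2.9}$$
There are three kinds of nodes.

- Each point of $\Omega$ is a node of size $B$, with $3rB$ loops.
- Each pair $(\tau,\theta)$ is a node of size 1, with $3r-\theta+\beta$ loops, where $\beta$ is as in (2.3). It is joined to the points read by $\tau$, with multiplicity.
- There are $A$ *spare* nodes of size 1, each with $3r$ loops.

If $x$ is the incidence vector of $X\cap\Omega$, then
$$e(X)=3r\,s(X)+\sum_{(\tau,\theta)\in X}\big(Y_\tau(x)-\theta\big).\tag{2.10}$$
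We set $u=B|\Omega|/2+A$ and $q=3ru+\lceil\Phi_0\rceil$.

LEMMA 2.11. *There is a set $X$ with $s(X)\le u$ and $e(X)\ge q$ if and only if $\varphi$ is satisfiable.*

*Proof.* If $\varphi$ is satisfiable, take a balanced $x$ with $\Phi(x)\ge\Phi_0$. Let $X$ consist of the support of $x$, the pairs with $Y_\tau(x)>\theta$, and enough spare nodes to make $s(X)=u$. Then $e(X)=3ru+\Phi(x)\ge q$.

Suppose that $\varphi$ is unsatisfiable and $s(X)\le u$. By (2.10) we have $e(X)\le3ru+\Phi(x)$, so it suffices to show that $\Phi(x)<\Phi_0$. The function $\Phi$ is nondecreasing, so this holds if the support of $x$ has at most $|\Omega|/2$ points.

Otherwise the support exceeds $|\Omega|/2$ by at most $A/B$ points. Make $x$ balanced by deleting from its support the points of smallest degree, where loops are not counted. The degrees of all points add up to at most $3rA$. So the deleted points have total degree at most $(A/B)\cdot 6rA/|\Omega|$. By (2.8), this also bounds the decrease of $\Phi$. Now (2.9) gives $\Phi(x)<\Phi_0$. □

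We have $B|\Omega|=O(r^3T)$, so the volume is $O(r^4T)=O(Nr^{25})=O(N^{1+25/m})$. Choosing $m$ large, we obtain the following.

THEOREM 2.12. *For every $\epsilon>0$ there is a deterministic polynomial reduction from 3SAT to the dense subgraph problem that maps a formula with $L$ clauses to an instance of volume $O(L^{1+\epsilon})$.* □

**3. The lower bound.** Given an instance of the dense subgraph problem, we construct a graph for which $f$ is linear if the answer is yes, and not convex otherwise. Let $d=q+1\ge3$. We first define a digraph with a root $c_0$, in which exactly two arcs leave every other node.

- There are *path nodes* $c_1,\dots,c_q$. The node $c_i$ has one arc to $c_{i-1}$ and one to the root.
- There are $u$ *free* directed cycles of length $d$. Each of their nodes sends its second arc to the root.
- For each $v\in U$ there is a directed cycle $C_v$ of length $d\,s(v)$. One of its nodes sends its second arc to $c_q$, and the others send it to the root.
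- For each edge $vv'$ of $H$ there is an *edge node*, with one arc into $C_v$ and one into $C_{v'}$. If $v=v'$, these arcs go to different nodes.

Let $G$ be the underlying graph, where the weight of an edge is the number of arcs that produce it. The edge $c_0c_1$ has weight 2, and all others have weight 1. We have $w(E)=2(n-1)$, and
$$n=1+q+d\,(u+s(U))+e(U)$$
is at most quadratic in the volume.

A node set is *closed* if it contains the root and no arc leaves it. An integer $t$ is *attainable* if some closed set has exactly $t$ nodes besides the root.

LEMMA 3.1. *For $2\le k\le n$ we have $f(k)\ge2(k-1)$, with equality if and only if $n-k$ is attainable.*

*Proof.* If $S$ contains the root, then $w(\gamma(S))$ equals $2(|S|-1)$ minus the number of arcs leaving $S$.

We claim that $w(\gamma(S))<2(|S|-1)$ if $S$ avoids the root and $|S|\ge2$. Remove the edge nodes from $S$, and suppose that $p$ nodes remain. They induce a simple graph with unit weights whose cycles are node-disjoint. If $p\ge2$, this graph has at most $p-1+p/3<2(p-1)$ edges, and each edge node adds at most two more. If $p\le1$, then $S$ induces a forest. This proves the claim.

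So a partition $P$ with $k$ parts satisfies
$$w(\delta(P))=2(n-1)-\sum_{S\in P}w(\gamma(S))\ge2(k-1).$$
Equality holds exactly when the part containing the root is closed and all other parts are singletons. □

By the tree packing theorem of Tutte and Nash-Williams, cf. [22], these inequalities and $w(E)=2(n-1)$ imply that $w$ is the sum of the incidence vectors of two spanning trees.

The root alone is closed, and so is the complement of an edge node. Hence $f(n)=2(n-1)$ and $f(2)=2$, which gives $g(k)=2(k-1)$ for all $k$. So $f$ is convex if and only if all of $0,\dots,n-1$ are attainable.

LEMMA 3.2. *If the dense subgraph instance has a solution, then all of $0,\dots,n-1$ are attainable. Otherwise $t^*=du+2q$ is not attainable.*

*Proof.* A closed set contains each directed cycle entirely or not at all. If it contains no cycle $C_v$, it consists of the root, an initial segment of the path, and some free cycles. Such sets attain exactly the numbers $0,\dots,du+q$.

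Otherwise it contains the whole path, and the cycles $C_v$ for $v$ in a nonempty set $X$. Such sets attain exactly the numbers
$$q+d\,(s(X)+i)+j,\qquad 0\le i\le u,\quad 0\le j\le e(X).\tag{3.3}$$
If (3.3) equals $t^*$, then $j\equiv q\pmod d$. Hence $j\ge q$ and $s(X)\le u$, so $X$ is a solution.

Conversely, start with a solution $X$ and add the other nodes of $U$ one at a time. At every stage $j$ can take all the values $0,\dots,d-1$. Since each size is at most $u$, the sum $s(X)+i$ takes every value from $u$ to $s(U)+u$. So (3.3) covers all numbers from $du+q$ to $q+d(s(U)+u)$. The larger numbers are obtained with $X=U$ and $i=u$. □

This leads to our main result.

THEOREM 3.4. *Consider the weighted graphs where $w$ is the sum of the incidence vectors of two spanning trees with exactly one common edge. For these graphs:*

(a) *It is NP-complete to decide whether $f$ is convex.*

(b) *It is NP-hard to find an optimal $k$-cut, even under the promise that $f(j)=2(j-1)$ for all $j$.*

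(c) *If (1.1) holds, then for every $\epsilon>0$ neither problem can be solved in time $2^{O(n^{1/2-\epsilon})}$, and the second one cannot be solved in time $n^{O(k^{1/2-\epsilon})}$.*

*Proof.* A certificate of convexity consists of a $k$-cut of weight $g(k)$ for each $k$. It can be checked in polynomial time by [2]. So (a) follows from Theorem 2.12 and the two lemmas above.

For (b), let $k=n-t^*$, which is at least 2. Run the supposed algorithm on $G$ and $k$, stopping it if it exceeds its time bound. It returns a $k$-cut of weight $2(k-1)$ if and only if $\varphi$ is satisfiable.

For (c) we may assume that $\epsilon<1/2$. Theorem 2.12 gives $n=O(L^{2+2\epsilon})$, so $n^{1/2-\epsilon}=O(L^{1-\epsilon})$. This proves the first assertion. The second follows from it, because $k\le n$ implies $n^{O(k^{1/2-\epsilon})}\le2^{O(n^{1/2-\epsilon/2})}$. □

**4. The upper bound.** Now we show that the exponent $1/2$ is attained, for arbitrary graphs and nonnegative rational weights. We first look for a minimizer of a submodular function with a given number of elements. The following lemma is well known.

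LEMMA 4.1. *Any two lists, each with $\Delta$ integers from $\{1,\dots,\Delta\}$, have nonempty sublists with the same sum.*

*Proof.* Let $0=a_0<\dots<a_\Delta$ and $0=b_0<\dots<b_\Delta$ be the partial sums, where $a_\Delta\le b_\Delta$. Let $j(i)$ be the least index with $b_{j(i)}\ge a_i$. The $\Delta+1$ numbers $b_{j(i)}-a_i$ lie in $\{0,\dots,\Delta-1\}$. Two of them are equal, say for $i<i'$. Then $a_{i'}-a_i=b_{j(i')}-b_{j(i)}$. □

For a subset $A$ of a poset, let ${\downarrow}A$ be the set of elements below or equal to a member of $A$. Define ${\uparrow}A$ similarly. An *ideal* is a set $J$ with ${\downarrow}J=J$.

LEMMA 4.2. *Let the elements of a poset be numbered $1,\dots,p$ along a linear extension, and let them have sizes in $\{1,\dots,\Delta\}$. If there is an ideal of total size $t$, then there is one of the form*
$$\big(\{1,\dots,i\}\setminus{\uparrow}B\big)\cup{\downarrow}A,\qquad 0\le i\le p,\quad |A|,|B|\le\Delta.$$

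*Proof.* Among the ideals of size $t$, choose $J$ to minimize $\sum_{j\in J}2^j$. Let $A_i$ be the set of maximal elements of $J$ with number greater than $i$. Let $B_i$ be the set of minimal elements of the complement of $J$ with number at most $i$.

An element numbered at most $i$ is outside $J$ exactly when it is in ${\uparrow}B_i$. An element numbered above $i$ is in $J$ exactly when it is in ${\downarrow}A_i$. So for every $i$,
$$J=\big(\{1,\dots,i\}\setminus{\uparrow}B_i\big)\cup{\downarrow}A_i.$$

Suppose that $|A_i|\ge\Delta$ and $|B_i|\ge\Delta$. By Lemma 4.1 there are nonempty sets $A'\subseteq A_i$ and $B'\subseteq B_i$ of equal total size. The set $J\setminus A'$ is an ideal. It contains every element strictly below a member of $B'$, because such an element is in $J$ and is numbered less than $i$. So $(J\setminus A')\cup B'$ is an ideal of size $t$. This contradicts the choice of $J$.

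Now take the least $i$ with $|A_i|\le\Delta$. If $i=0$, then $B_i$ is empty. Otherwise $|A_i|=\Delta$, since $A_{i-1}$ has at most one more element than $A_i$. Hence $|B_i|<\Delta$. □

LEMMA 4.3. *Given a submodular function on at most $n$ elements and an integer $t\ge0$, one can find a minimizer with exactly $t$ elements, or decide that there is none, in time $\min\{n^{O(1+\sqrt t)},\,2^{O(\sqrt{n\log n})}\}$.*

*Proof.* The minimizers are closed under union and intersection. Their standard description can be computed with polynomially many submodular minimizations, cf. [10], [22]. It consists of the smallest minimizer $A_0$, and a poset of disjoint nonempty *blocks* outside $A_0$. The minimizers are the unions of $A_0$ with the blocks of an ideal. So we need an ideal of size $t'=t-|A_0|$, where the size of a block is its cardinality.

Call a block *heavy* if its size exceeds $\Delta$. There are at most $n/\Delta$ heavy blocks, and the ideal contains at most $t/\Delta$ of them. Try every possibility for the set $W$ of heavy blocks in the ideal, and let $W'$ be the set of the other heavy blocks. Discard $W$ if ${\downarrow}W$ meets ${\uparrow}W'$. Otherwise delete ${\downarrow}W$ and ${\uparrow}W'$ from the poset.

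The ideals that agree with this choice are the unions of ${\downarrow}W$ with an ideal of the remaining poset. That poset has no heavy block, so Lemma 4.2 applies to it. Altogether we check at most
$$\min\{(n+1)^{t/\Delta},\,2^{n/\Delta}\}\cdot(n+1)^{2\Delta+1}$$
candidates. Take $\Delta=\lceil\sqrt{t+1}\,\rceil$ for the first bound, and $\Delta=\lceil\sqrt{n/\log n}\,\rceil$ for the second. □

To pass from partitions to sets we use a spanning tree. The averaging argument below is in the style of Karger [14], Thorup [23], and Chekuri, Quanrud and Xu [4].

The cases $k=n$ and $g(k)=0$ are immediate, since $f(k)=0$ exactly when the edges of positive weight leave at least $k$ components. So assume that $k<n$ and $g(k)>0$. Make $G$ complete by adding edges of weight zero. Let $\lambda=g(k+1)-g(k)\ge0$. Call a partition $P$ *tight* if $|P|=k$ and $w(\delta(P))=g(k)$. Since $g$ is convex and $g\le f$, a tight partition solves
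$$\text{minimize } w(\delta(Q))-\lambda|Q|,\qquad |Q|\ge2.\tag{4.4}$$

LEMMA 4.5. *One can compute in polynomial time a list of spanning trees such that every tight partition is obtained by deleting $k-1$ edges from one of them.*

*Proof.* Let $\sigma$ be the minimum of $w(\delta(Q))/(|Q|-1)$ over $|Q|\ge2$. It can be computed in polynomial time [5]. Let $\mu=\max(\lambda,\sigma)$. If $\lambda=0$ then $f(2)=g(k)>0$, so $\sigma>0$. Thus $\mu>0$.

Let $y$ maximize $y(E)$ over the convex hull of the forests, subject to $y\le w/\mu$. By [5], see also [2, Lemma 2.1],
$$y(E)=\min_Q\ \{w(\delta(Q))/\mu+n-|Q|\},\tag{4.6}$$
where $|Q|=1$ is allowed. In polynomial time we can find $y$ and write it as a convex combination of at most $|E|+1$ forests, cf. [10]. Extend each of these forests to a spanning tree. This is our list.

Let $P$ be tight, and suppose first that $\lambda\ge\sigma$. A partition attaining $\sigma$ is at least as good in (4.6) as the partition with one part. Hence $P$ attains the minimum in (4.6). Since $y(\delta(P))\le w(\delta(P))/\mu$, we get $y(E\setminus\delta(P))\ge n-k$.

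Suppose now that $\lambda<\sigma$. Then (4.6) gives $y(E)=n-1$. A partition $Q$ attaining $\sigma$ satisfies $|Q|f(2)\le2w(\delta(Q))=2\sigma(|Q|-1)$, so $f(2)<2\sigma$. By (4.4),
$$w(\delta(P))\le f(2)+\lambda(k-2)<\sigma k.$$
Therefore $y(E\setminus\delta(P))>n-k-1$.

In both cases one of the forests has at least $n-k$ edges inside the parts of $P$, and so it spans each part. Its extension has exactly $k-1$ edges in $\delta(P)$. □

Take a tree $T$ from the list and an edge $e\in T$. For $A\subseteq T\setminus\{e\}$, let $P_A$ be the partition obtained by deleting $A\cup\{e\}$ from $T$. It has $|A|+2$ parts. An edge is in $\delta(P_A)$ exactly when the path of $T$ between its ends meets $A\cup\{e\}$. So $w(\delta(P_A))$ is a coverage function plus a constant, and
$$A\mapsto w(\delta(P_A))-\lambda|A|\tag{4.7}$$
is submodular.

If a tight partition exists, then for some $T$ and $e$ it equals $P_A$ with $|A|=k-2$. By (4.4) this set minimizes (4.7). Any other minimizer with $k-2$ elements then also gives a tight partition. So it is enough to apply Lemma 4.3 for every pair $(T,e)$, and to compare the weights of the resulting cuts with $g(k)$. Finally, $f$ is convex exactly when $f(k)=g(k)$ for all $k$. We have proved the following.

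THEOREM 4.8. *For any graph with nonnegative rational weights, one can decide whether $f(k)=g(k)$, and if so find an optimal $k$-cut, in time*
$$\min\big\{n^{O(\sqrt k)},\ 2^{O(\sqrt{n\log n})}\big\}$$
*times a polynomial in the input length. Within the second bound one can decide whether $f$ is convex.* □

**5. Some remarks.** The square root in Theorem 4.8 depends on the equality $f(k)=g(k)$. To see this, recall the reduction from the clique problem, cf. [9], [7]. Take a simple graph with $p$ nodes and unit weights, and join a new node to each node $v$ by an edge of weight $p^2-\deg(v)$. Then $(k-1)p^2-f(k)$ is the largest number of edges spanned by $k-1$ nodes of the original graph. A formula with $L$ clauses gives a clique instance with $p\le3L$. So under (1.1), the general problem has no algorithm with running time $2^{O(n^{1-\epsilon})}$ or $n^{O(k^{1-\epsilon})}$.

The edge of weight 2 in Theorem 3.4 is needed. In a connected simple graph with unit weights, every difference $f(k+1)-f(k)$ is at least 1, and the last one equals 1. So $f$ is convex exactly when $|E|-f(2)=n-2$, which can be tested with one minimum cut computation.

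Theorem 3.4(b) does not extend to constant-factor approximation. If $f(k)=g(k)$, a $k$-cut of weight at most $(1+\epsilon)f(k)$ can be found in time $n^{O(1/\epsilon)}$, by a scheme like the one in [3]. Consider the correct pair $(T,e)$, and in the proof of Lemma 4.3 call a block heavy if its size exceeds $\epsilon t'$. Guess $W$, start from ${\downarrow}W$, and add the remaining blocks along a linear extension until the size is at least $t'$. The resulting partition has at least $k$ parts, and weight at most $f(k)+\lambda\epsilon t'$. Since $f(k)=w(\delta(P_{A_0}))+\lambda t'\ge\lambda t'$, merging parts gives the required cut.

Under (1.1), Theorems 3.4 and 4.8 determine the power of $n$ in the exponent. They leave open whether the factor $\sqrt{\log n}$ is needed.

**REFERENCES**

[1] N. Alon, O. Goldreich, J. Håstad, and R. Peralta, *Simple constructions of almost k-wise independent random variables*, Random Structures Algorithms, 3 (1992), pp. 289–304.

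[2] F. Barahona, *On the k-cut problem*, IBM Research Report RC 20677, 1996; Oper. Res. Lett., 26 (2000), pp. 99–105.

[3] P. Bonsma, *Most balanced minimum cuts*, Discrete Appl. Math., 158 (2010), pp. 261–276.

[4] C. Chekuri, K. Quanrud, and C. Xu, *LP relaxation and tree packing for minimum k-cuts*, arXiv:1808.05765, 2018.

[5] W. H. Cunningham, *Optimal attack and reinforcement of a network*, J. ACM, 32 (1985), pp. 549–561.

[6] I. Dinur, *The PCP theorem by gap amplification*, J. ACM, 54 (2007), article 12.

[7] R. G. Downey, V. Estivill-Castro, M. Fellows, E. Prieto, and F. A. Rosamond, *Cutting up is hard to do: the parameterised complexity of k-cut and related problems*, Electron. Notes Theor. Comput. Sci., 78 (2003), pp. 209–222.

[8] P. Gemmell and M. Sudan, *Highly resilient correctors for polynomials*, Inform. Process. Lett., 43 (1992), pp. 169–174.

[9] O. Goldschmidt and D. S. Hochbaum, *A polynomial algorithm for the k-cut problem for fixed k*, Math. Oper. Res., 19 (1994), pp. 24–37.

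[10] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[11] A. Gupta, D. G. Harris, E. Lee, and J. Li, *Optimal bounds for the k-cut problem*, arXiv:2005.08301, 2020.

[12] J. Holmerin and S. Khot, *A new PCP outer verifier with applications to homogeneous linear equations and max-bisection*, in Proc. 36th ACM Symp. Theory of Computing, 2004, pp. 11–20.

[13] D. S. Johnson and K. A. Niemi, *On knapsacks, partitions, and a new dynamic programming technique for trees*, Math. Oper. Res., 8 (1983), pp. 1–14.

[14] D. R. Karger, *Minimum cuts in near-linear time*, J. ACM, 47 (2000), pp. 46–76.

[15] S. Khot, *Ruling out PTAS for graph min-bisection, dense k-subgraph, and bipartite clique*, SIAM J. Comput., 36 (2006), pp. 1025–1071.

[16] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch, *ETH is dead, long live SH*, arXiv:2611.02650, 2026.

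[17] K. Nagano, Y. Kawahara, and K. Aihara, *Size-constrained submodular minimization through minimum norm base*, in Proc. 28th Int. Conf. Machine Learning, 2011.

[18] M. Nägele, B. Sudakov, and R. Zenklusen, *Submodular minimization under congruency constraints*, Combinatorica, 39 (2019), pp. 1351–1386.

[19] OpenAI, *Constant-factor hardness of uniform sparsest cut*, preprint, github.com/openai/math, 2026.

[20] C. H. Papadimitriou and M. Yannakakis, *Optimization, approximation, and complexity classes*, J. Comput. System Sci., 43 (1991), pp. 425–440.

[21] R. Ravi and A. Sinha, *Approximating k-cuts using network strength as a Lagrangean relaxation*, European J. Oper. Res., 186 (2008), pp. 77–90.

[22] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin, 2003.

[23] M. Thorup, *Minimum k-way cuts via deterministic greedy tree packing*, in Proc. 40th ACM Symp. Theory of Computing, 2008, pp. 159–166.

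[24] T. Vaughn, *Faster minimum k-cut II: improved randomized and deterministic algorithms for weighted graphs*, arXiv:2609.27797, 2026.
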